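# THE PRICE OF GRADIENT NOISE IN QUANTIZED QUASI-CONVEX OPTIMIZATION: $\Theta(\log^n)$ QUERIES IN FIXED DIMENSION $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy first-order queries are needed in quasi-convex optimization in a fixed dimension $n$ when function values are unavailable. The objective is continuous, quasi-convex and has no nonglobal local minimizers. The constraint set is $\mathbb R^n$ or a box aligned with a lattice of spacing $\Delta$, and a minimizer lies within distance $d$ of the origin. Unit quasi-subgradients are observed at lattice points with adversarial noise of norm at most $R<1$. We prove that $O(\log^n(d/\Delta))$ queries suffice to visit a lattice cell that is critical at any fixed level between $R$ and $1$, and that this order is optimal for every $R>0$. Consequently, unconstrained smooth convex minimization to accuracy $\varepsilon$ from gradients with relative error $R$ has query complexity $\Theta(\log^n(1/\varepsilon))$ for every fixed $R\in(0,1)$, against $O(\log(1/\varepsilon))$ for exact gradients. The upper bound is deterministic, with constants depending on the dimension and the two levels. The lower bound holds for randomized methods and is explicit in $n$.

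**Keywords.** Quasi-convex optimization; Quantization; Deterministic noise; Query complexity; Linking number.

**2020 Mathematics Subject Classification.** 90C26, 90C25, 90C60, 65K05.

## 1. INTRODUCTION

Many models in economics, engineering and data analysis lead to a problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is quasi-convex and $X$ is closed and convex. The basic first-order information about such a function is a unit normal to a sublevel set, called a quasi-subgradient [12]. In computation, and especially in networks, this information is degraded in two ways. The point at which it is requested is quantized, and the direction that comes back is inexact.

Nedić and Bertsekas [14] analyzed deterministic noise in subgradient methods for convex problems, and Hu, Yang and Sim [11] treated the quasi-convex case. Yu and Hu [20] added quantization. Their quantized approximate quasi-subgradient method (QAQSGM) moves on the lattice $\Lambda=\Delta\mathbb Z^n$, uses no function values, and observes unit quasi-subgradients with noise of norm at most $R$. When $X$ has diameter $d$ and $f$ satisfies a Hölder condition of order $p$ and modulus $L$, their tolerance for $\liminf_k f(x_k)$ is at least $L(Rd)^p$. Their second theorem requires $R$ to be small relative to a sharpness constant.

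These results concern one method. We ask what the best method can do with the same information, and the classical answers leave a wide gap. For smooth convex functions, exact gradients give accuracy $\varepsilon$ after $O(n\log(1/\varepsilon))$ cutting-plane steps [15]. Such methods remain valid when gradients are read to about $\log(1/\varepsilon)$ bits per coordinate [3], but a fixed angular error can cut off the solution once the localization set is thin. Gradient descent tolerates every relative error below one [6, 16], but its bounds are polynomial in $1/\varepsilon$ or in a condition number. Box halving from gradient signs works on special classes of functions [2]. If convexity is ignored, finding zeros of vector fields or stationary points takes polynomially many queries already in the plane [10, 19].

In this paper we close this gap in every fixed dimension. Let $X$ be $\mathbb R^n$ or a lattice-aligned box, let $f$ be continuous and have no nonglobal local minimizers on $X$, and let a minimizer lie within distance $d$ of the origin.

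* For all $0\le R<R'<1$, a deterministic method visits an $R'$-critical lattice cell (Definition 2.2) within $O(\log^n(2+d/\Delta))$ queries (Theorem 3.1). No smoothness, Hölder or sharpness condition is needed. If $X=\mathbb R^n$ and $\nabla f$ is $\beta$-Lipschitz, then $\|\nabla f\|\le2\beta\sqrt n\Delta/(1-R')$ at the vertices of such a cell, so the error vanishes with $\Delta$.
* For convex functions with $\beta$-Lipschitz gradient, observed with relative error $R>0$, every randomized method needs more than $(\log(\beta d/\varepsilon)/(20n))^n$ queries to reach $\|\nabla f\|\le\varepsilon$, once $\log(\beta d/\varepsilon)$ exceeds a constant times $n^2\log(n+1)+n\log(1/R)$ (Theorem 4.1).

Thus arbitrarily small fixed noise raises the exponent of the logarithm from $1$ to $n$, and further noise below the level $R=1$ does not raise it again. In particular, no gradient-only method with complexity polynomial in $n$ and $\log(1/\varepsilon)$ tolerates a fixed relative error. We count oracle calls only. The constant in the upper bound is very large, and we make no claim about arithmetic cost.

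Several ingredients have earlier sources. Discarding the cone that lies beyond a set of worse points is classical in derivative-free minimization [5, 15, 17]. Subdivision guided by a parity is used in fixed point computation [4]. Nested binary searches give the $\Omega(\log^2)$ lower bound for planar Tarski fixed points [7]. The main new device is a recursion over linked cycles of increasing dimension, which turns local noisy directions into exclusion certificates of large size.

Section 2 collects definitions and the topological facts that we use. Section 3 presents the method and its analysis. Section 4 proves the lower bound and combines the two.

## 2. NOTATIONS AND PRELIMINARY RESULTS

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb B(x,r)$ for a closed ball, $\mathbb S$ for the unit sphere, and $N_X(x)$ for the normal cone of $X$ at $x$. Logarithms are natural. For $A\subseteq\mathbb R^n$ we put $A^{+t}:=A+[-t,t]^n$. The optimal value and the solution set of (1.1) are $f_*$ and $X^*$. Since $f_*\le\inf_{X\cap\Lambda}f$, bounds on $f(x)-f_*$ also bound the error in the lattice-constrained problem of [20].

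A *cell* is a cube $v+[0,\Delta]^n$ with $v\in\Lambda$. A *lattice box* is a product of $n$ nondegenerate closed intervals with endpoints in $\Delta\mathbb Z\cup\{\pm\infty\}$. A function is quasi-convex if its sublevel sets are convex. Its quasi-subdifferential [11, 12] is

$$\partial^*f(x):=\{g:\ \langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)\}.$$

**Definition 2.1.** *Let $0\le R<1$.*

(i) *A noisy quasi-subgradient oracle of level $R$ returns, at $x\in X\cap\Lambda$, a vector $\tilde g(x)$ with $\|\tilde g(x)-g(x)\|\le R$ for some $g(x)\in\partial^*f(x)\cap\mathbb S$.*

(ii) *For differentiable $f$, a relative-error gradient oracle of level $R$ returns, at $x\in\mathbb R^n$, a vector $\tilde\nabla f(x)$ with $\|\tilde\nabla f(x)-\nabla f(x)\|\le R\|\nabla f(x)\|$.*

The first oracle is that of the QAQSGM with its additional errors $\varepsilon_k$ set to zero. Neither oracle returns function values. Answers are stored, so no point is queried twice. The second oracle simulates the first.

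**Lemma 2.1.** *If $f$ is quasi-convex and differentiable and $\nabla f(x)\ne0$, then $g=\nabla f(x)/\|\nabla f(x)\|$ is the only unit quasi-subgradient at $x$. Moreover, $\sqrt{1-R^2}\,\tilde\nabla f(x)/\|\tilde\nabla f(x)\|$ is within distance $R$ of $g$.*

*Proof.* Quasi-convexity gives $g\in\partial^*f(x)$. Every quasi-subgradient is nonpositive on $\{w:\langle g,w\rangle<0\}$, so it is a nonnegative multiple of $g$. The cosine of the angle between $g$ and $\tilde\nabla f(x)$ is at least $\sqrt{1-R^2}$. Hence the squared distance in question is at most $1+(1-R^2)-2(1-R^2)=R^2$. ∎

For nondifferentiable functions, noise can hide the minimizer. For example, let

$$f(x)=\sqrt{1-R^2}\,|x_1-\Delta/2|+R|x_2-t|,\qquad t\notin\Delta\mathbb Z.$$

The oracle may delete the second coordinate of each answer, and then no answer depends on $t$. The appropriate target is therefore a lattice form of Goldstein's approximate stationarity [9].

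**Definition 2.2.** *A cell $Z\subseteq X$ is $R'$-critical if it has a vertex in $X^*$, or if $\|G+\nu\|\le R'$ for some convex combination $G$ of unit quasi-subgradients at its vertices and some $\nu\in N_X(q)$ with $q\in Z$. A method visits $Z$ if it queries all vertices of $Z$.*

**Lemma 2.2.** *Let $f$ be continuous and quasi-convex, let $X^*\ne\emptyset$, and let $Z$ be an $R'$-critical cell with $R'<1$.*

(i) *If $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ on $\mathbb R^n$, then some vertex $v$ of $Z$ satisfies*
$$f(v)-f_*\le L\big(R'\operatorname{dist}(v,X^*)+2\sqrt n\Delta\big)^p.$$

(ii) *If $X=\mathbb R^n$ and $\nabla f$ is $\beta$-Lipschitz, then every vertex $v$ of $Z$ satisfies*
$$\|\nabla f(v)\|\le 2\beta\sqrt n\Delta/(1-R').$$

*Proof.* Both claims are clear if a vertex is optimal. Otherwise take $G,\nu,q$ from Definition 2.2, and put $h:=\sqrt n\Delta$.

(i) Let $z$ be the point of $X^*$ nearest to $q$. Then $\langle G,q-z\rangle\le\langle G+\nu,q-z\rangle\le R'\|q-z\|$. So some vertex $v$ has a unit quasi-subgradient $g$ with
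$$\langle g,v-z\rangle\le r_0:=R'\operatorname{dist}(v,X^*)+2h.$$
For $r>r_0$ we have $\langle g,z+rg-v\rangle>0$, and hence $f(v)\le f(z+rg)\le f_*+Lr^p$. Let $r\downarrow r_0$.

(ii) We may assume $a:=\|\nabla f(v)\|>\beta h$. Then the gradients at all vertices are nonzero, and their normalizations are within $2\beta h/a$ of $\nabla f(v)/a$. By Lemma 2.1, $R'\ge\|G\|\ge1-2\beta h/a$. ∎

We next recall standard facts about linking [1, 18]. Chains are polyhedral chains in $\mathbb R^n$ with coefficients modulo $2$, and $|b|$ is the support of $b$. A $0$-cycle consists of an even number of points.

Two chains $b,b'$ of complementary dimensions with $|\partial b|\cap|b'|=|b|\cap|\partial b'|=\emptyset$ have an *intersection number* $b\cdot b'\in\mathbb Z/2$. It is the parity of the number of common points after a small generic translation. It is additive in each argument, and it vanishes for disjoint supports.

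Disjoint cycles $\sigma,\tau$ of dimensions $k-1$ and $n-k$ have the *linking number* $b\cdot\tau=\sigma\cdot b'$, where $b,b'$ are any chains with $\partial b=\sigma$ and $\partial b'=\tau$. This number extends to singular cycles and is invariant under homotopies of $\tau$ in $\mathbb R^n\setminus|\sigma|$. The cycles are *linked* if it equals $1$.

The Alexander duality theorem states that a cycle in a compact polyhedron $P\subset\mathbb R^n$ which does not bound in $P$ is linked with some cycle in $\mathbb R^n\setminus P$.

**Lemma 2.3.** *The following statements hold.*

(i) *If $\sigma$ and $\tau$ are linked, then $|\tau|$ meets every ball containing $|\sigma|$.*

(ii) *If $\sigma$ and $\tau$ are linked and $w:|\tau|\to\mathbb R^n\setminus\{0\}$ is continuous, then $x+tw(x)\in|\sigma|$ for some $x\in|\tau|$ and $t>0$.*

(iii) *Let $\sigma$ be a cycle in a bounded open set $\Omega$ that does not bound in $\Omega$, and let $\eta>0$. Then $\sigma$ is linked with a cycle whose points are all at distance less than $\eta$ from $\mathbb R^n\setminus\Omega$.*

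*Proof.* (i) The cycle $\sigma$ bounds inside the ball.

(ii) Otherwise $x\mapsto x+tw(x)$ is a homotopy in $\mathbb R^n\setminus|\sigma|$. For large $t$ it moves $\tau$ off a ball containing $|\sigma|$, so the linking number is $0$.

(iii) Apply Alexander duality to a compact polyhedron in $\Omega$ that contains $|\sigma|$ and all points at distance at least $\eta$ from $\mathbb R^n\setminus\Omega$. ∎

## 3. QUANTIZED CERTIFICATE METHOD

The method works on the hypothesis that it has not yet visited a critical cell. On this hypothesis, a bounded number of queries near a point $x$ shows that a small ball around $x$ is worse than some nearby point. The method combines such statements into larger ones until they exclude every possible minimizer, and at that moment the hypothesis must have failed. Subsections 3.1 and 3.2 describe this process abstractly. Subsection 3.3 connects it with the oracle.

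### 3.1. Certificates and Their Combination

Fix $c\in(0,1/6]$ and $d,\delta>0$, and define

$$c_{n+1}:=c,\qquad c_k:=\tfrac12\big(c_{k+1}/32\big)^{n+1}\quad(k=n,\dots,1),\qquad \zeta:=c_1,\qquad D:=d/\zeta. \tag{3.1}$$

Call $\varphi:\mathbb R^n\to\mathbb R$ *admissible* if it is quasi-convex and has exactly one minimizer $z$, with $\|z\|\le d$. Continuity is not required. We fix an admissible $\varphi$, which is unknown to the method.

**Definition 3.1.** *A certificate with source $q$, center $y$ and size $\rho>0$ is a triple $(q,y,\rho)$ with $\|y-q\|\le\rho$. For $\alpha\in(0,1]$, it is $\alpha$-valid if there is $q'\in\mathbb B(q,\zeta\rho)$ such that*
$$\varphi(q')<\varphi(u)\quad\text{for all }u\in\mathbb B(y,\alpha\rho).$$

The following properties are immediate.

* **(P1)** If $(q,y,\rho)$ is $\alpha$-valid, then $z\notin\mathbb B(y,\alpha\rho)$.
* **(P2)** If $(q,y,\rho)$ is $\alpha$-valid, then $(q,y,2\rho)$ is $(\alpha/2)$-valid, and $(q,x,2\rho)$ is $(\alpha/4)$-valid whenever $\|x-y\|\le\alpha\rho/2$.
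* **(P3)** If $\|x\|\ge D$, then $(0,x,3\|x\|)$ is $(1/6)$-valid, with $q'=z$.

The next lemma combines certificates. It is essential that the loss in $\alpha$ does not depend on the ratios of their sizes.

**Lemma 3.1.** *Let $(q_i,x,\rho_i)$, $1\le i\le m\le n+1$, be $\alpha$-valid, and suppose that $\zeta\le(\alpha/8)^{n+1}$. Let $t_i>0$ and $y:=x+\sum_it_i(x-q_i)$. From these data, without knowing $\varphi$, one can construct an $(\alpha/8)^{n+1}$-valid certificate $(q,y,\rho)$ with*
$$\rho\ge\sum_it_i\rho_i+\min_i\rho_i\ge\|y-x\|+\min_i\rho_i.$$

*Proof.* Order the indices so that $\rho_1\le\dots\le\rho_m$. Put $a_i:=t_i\rho_i$, $\theta:=\alpha/5$ and $\Gamma:=2\theta^{-n}$, and choose $j$ to maximize $\theta^ja_j$. Then $a_i\le\theta^{j-i}a_j$ for all $i$, so

$$\sum_{i<j}a_i\le\frac\alpha4a_j,\qquad \sum_ia_i\le\Gamma a_j. \tag{3.2}$$

Let $q_i'$ be the points given by Definition 3.1, and set

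$$t:=\sum_{i\ge j}t_i,\qquad q:=\frac1t\sum_{i\ge j}t_iq_i,\qquad q':=\frac1t\sum_{i\ge j}t_iq_i',\qquad \rho:=\Gamma(a_j+\rho_j).$$

The stated lower bound on $\rho$ follows from (3.2). Since $t\ge t_j$, we have $\frac1t\sum_{i\ge j}a_i\le\Gamma\rho_j$. Hence $\|x-q\|\le\Gamma\rho_j$, $\|y-q\|\le\rho$ and $\|q'-q\|\le\zeta\rho$.

For $u_0\in\mathbb B(x,\alpha\rho_j)$, quasi-convexity and the ordering of the sizes give
$$\varphi(q')\le\max_{i\ge j}\varphi(q_i')<\varphi(u_0).$$
If $u:=u_0+t(u_0-q')$, then $\varphi(u_0)\le\max\{\varphi(q'),\varphi(u)\}$, which forces $\varphi(u)>\varphi(q')$. These points $u$ fill the ball with center $y':=x+\sum_{i\ge j}t_i(x-q_i')$ and radius $(1+t)\alpha\rho_j\ge\alpha(\rho_j+a_j)$.

By (3.2) and $\zeta\Gamma\le\alpha/4$, we have $\|y'-y\|\le\alpha a_j/2$. Thus $\varphi>\varphi(q')$ on the ball about $y$ of radius
$$\tfrac\alpha2(\rho_j+a_j)=\tfrac{\alpha}{2\Gamma}\rho\ge(\alpha/8)^{n+1}\rho.\qquad∎$$

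### 3.2. Recursion over Linked Cycles

A *probe* at $x\in\mathbb R^n$ is an operation that returns some certificate $(q,x,\delta)$. Put $\mathcal L:=\log(2+d/\delta)$.

**Lemma 3.2.** *Let $1\le k\le n$ and $T\ge1$. There is a deterministic procedure whose input consists of $s>0$ and linked cycles $\sigma,\tau$ of dimensions $k-1$ and $n-k$, satisfying*

$$|\sigma|\subseteq\mathbb B(0,2D),\qquad \operatorname{dist}(|\sigma|,|\tau|)\ge s,\qquad \operatorname{diam}|\tau|\le Ts, \tag{3.3}$$

*and which has the following property. As long as all its probes return $c$-valid certificates, it makes at most $C\mathcal L^{n-k}$ probes, all in $\mathbb B(0,Cd)$, and returns a $c_k$-valid certificate $(q,y,\rho)$ with*

$$y\in|\sigma|\quad\text{and}\quad\rho\ge\operatorname{dist}(y,|\tau|).$$

*Here $C$ depends only on $n$, $c$ and $T$.*

Note that $c_k$ does not depend on $T$. This is what allows the induction to close.

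*Proof.* By Lemma 2.3(i), $|\tau|$ meets $\mathbb B(0,2D)$. Hence $s\le4D$ and $|\tau|\subseteq\mathbb B(0,(2+4T)D)$. We argue by downward induction on $k$, for all $T$ at once.

Let $k=n$, and write $\sigma=\partial b$. Since $b\cdot\tau=1$, some point $x\in|\tau|$ lies in $|b|$, and every ray from $x$ meets $|\sigma|$. Probe at $x$ to obtain $(q_1,x,\delta)$. Validity and $\zeta\le c$ imply $q_1\ne x$. Choose $t_1>0$ with $x+t_1(x-q_1)\in|\sigma|$, and apply Lemma 3.1 with $m=1$.

Now let $k<n$, and put

$$\alpha:=c_{k+1},\qquad\theta:=\frac\alpha{16},\qquad s_j:=\frac{\theta^js}{8\sqrt n},\qquad T_1:=8\sqrt n\,(T+1)\theta^{-n},$$
$$V:=\{x:\operatorname{dist}(x,|\tau|)\le s/2\}.$$

By (3.3),

$$\operatorname{dist}(y,V)\ge\tfrac12\operatorname{dist}(y,|\tau|)>0\quad\text{for all }y\in|\sigma|. \tag{3.4}$$

*The state of the procedure.* The procedure keeps a list, initially empty, of $\alpha$-valid certificates $(q,y,\rho)$ with $\rho\ge\operatorname{dist}(y,V)$. For $t\ge0$, the list defines the open set

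$$U(t):=\{x:\|x\|>D+t\}\ \cup\bigcup_{(q,y,\rho)\text{ listed}}\{x:\|x-y\|<\alpha\rho/2-t\}.$$

These sets grow with the list. For $0<t'\le t$, every point at distance less than $t'$ from $\operatorname{cl}U(t)$ belongs to $U(t-t')$.

Call the sets in the union defining $U(0)$ its *pieces*. Give each ball the source of its certificate, and give the unbounded piece the source $0$. By (P2) and (P3):

> (∗) If $x$ lies in a piece with source $q$, then we know an $(\alpha/4)$-valid certificate with source $q$, center $x$ and size at least $\operatorname{dist}(x,V)$.

The procedure runs in stages $j=0,1,\dots$. In stage $j$ it holds a compact polyhedron $K_j$ and a cycle $\tau_j$ such that

$$\tau_j\text{ is linked with }\sigma,\qquad|\tau_j|\subseteq\operatorname{int}K_j\cup U(s_j). \tag{3.5}$$

It starts with $\tau_0:=\tau$ and $K_0:=|\tau|^{+s_0}$.

In stage $j$, let $i\in\{1,\dots,n\}$ satisfy $i\equiv j\pmod n$. Choose parallel hyperplanes $H_l=\{x:x_i=a+ls_j\}$, $0\le l\le m$, with $K_j$ strictly between $H_0$ and $H_m$. For $1\le l\le m$, let $S_l$ be the closed slab between $H_{l-1}$ and $H_l$, and put

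$$P_l:=(K_j\cap S_l)^{+s_j},\qquad \Omega_l:=\mathbb R^n\setminus\big(P_l\cup\operatorname{cl}U(2s_{j+1})\big).$$

Each $\Omega_l$ is open and lies in $\mathbb B(0,2D)$. The next polyhedron will always be $K_{j+1}=P_l^{+s_{j+1}}$ for some $l$. Consequently

$$K_{j'}\subseteq K_j^{+2s_j}\ \ (j'\ge j),\qquad K_j\cup P_l\subseteq V,\qquad\operatorname{diam}K_j\le T_1s_j. \tag{3.6}$$

The two inclusions follow by summing a geometric series. For the diameter, note that all polyhedra after stage $j$ have width at most $3s_j+6s_{j+1}\le4s_j$ in the coordinate used in that stage. This gives $\operatorname{diam}K_j\le4\sqrt n\,s_{j-n}$ for $j\ge n$. For $j<n$ we use $\operatorname{diam}V\le(T+1)s$.

The procedure repeatedly executes the first of the following four cases that applies.

*Case 1: $|\sigma|$ meets $U(0)$.* Take the certificate (∗) at a common point, double its size, and return it. By (P2) and (3.4), it has the required properties.

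*Case 2: $K_j=\emptyset$ or $T_1s_j<\alpha\delta/2$.* If $K_j\ne\emptyset$, probe at one of its points and add the result to the list. By (3.5) and (3.6), we now have $|\tau_j|\subseteq U(0)$.

Take a continuous partition of unity $(\lambda_e)$ on $|\tau_j|$ subordinate to the pieces, let $q_e$ be their sources, and put
$$w(x):=\sum_e\lambda_e(x)(x-q_e).$$
By Carathéodory's theorem, $w(x)$ is a convex combination of at most $n+1$ vectors $x-q_e$ whose pieces contain $x$. Hence, for every $t>0$, (∗) and Lemma 3.1 give a $(2c_k)$-valid certificate centered at $x+tw(x)$. Its size is at least $t\|w(x)\|+\operatorname{dist}(x,V)$, and it tends to infinity with $t$.

If $w(x)$ were zero, this would contradict (P1) for large $t$. So Lemma 2.3(ii) applies and provides $x$ and $t$ with $y:=x+tw(x)\in|\sigma|$. The corresponding certificate has size at least $\operatorname{dist}(y,V)$. Double its size and return it. By (P2) and (3.4), it has the required properties.

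In the two remaining cases $|\sigma|\subseteq\Omega_l$ for all $l$, because $|\sigma|$ misses both $V$ and $U(0)$.

*Case 3: $\sigma$ does not bound in $\Omega_l$ for some $l$.* Put $K_{j+1}:=P_l^{+s_{j+1}}$. Lemma 2.3(iii), with $\eta=s_{j+1}$, gives a cycle $\tau_{j+1}$ satisfying (3.5) for $j+1$. Pass to stage $j+1$.

*Case 4: for every $l$ there is a chain $b_l$ in $\Omega_l$ with $\partial b_l=\sigma$.* Subdivide $\tau_j$ so that each polyhedron $K_j\cap\{x_i\le a+ls_j\}$ meets it in a subcomplex. For $0\le l\le m$, let $\tau^l$ be the sum of the simplices of $\tau_j$ contained in that polyhedron.

As $\tau_j$ is a cycle, $\partial\tau^l$ lies on the boundary of the polyhedron. By (3.5),
$$|\partial\tau^l|\subseteq K_j\cap\big(U(s_j)\cup H_l\big).$$
It follows from the definition of $\Omega_l$ that

$$\operatorname{dist}\big(|b_l|,\ |\partial\tau^{l-1}|\cup|\partial\tau^l|\big)\ge s_j-2s_{j+1}\ge s_j/2. \tag{3.7}$$

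Also $|\sigma|\cap K_j=\emptyset$. So $b_l\cdot\tau^{l-1}$ and $b_l\cdot\tau^l$ are defined. They are equal, because $\tau^l+\tau^{l-1}$ lies in $K_j\cap S_l$, which $b_l$ avoids.

Now $b_1\cdot\tau^0=0$, since $\tau^0=0$. On the other hand, $\tau_j+\tau^m$ lies in $U(s_j)$, so $b_m\cdot\tau^m=b_m\cdot\tau_j=1$. Therefore $b_l\cdot\tau^l\ne b_{l+1}\cdot\tau^l$ for some $1\le l<m$. In other words,
$$\sigma':=b_l+b_{l+1}\quad\text{and}\quad\tau':=\partial\tau^l$$
are linked cycles of dimensions $k$ and $n-k-1$. By (3.6) and (3.7), they satisfy (3.3) with $s_j/2$ and $2T_1$ in place of $s$ and $T$.

Call the procedure for $k+1$ on this pair. It returns an $\alpha$-valid certificate $(q,y,\rho)$ with

$$y\in\mathbb B(0,2D)\setminus U(2s_{j+1}),\qquad\rho\ge\operatorname{dist}(y,|\tau'|)\ge\max\{s_j/2,\ \operatorname{dist}(y,K_j)\}. \tag{3.8}$$

Since $K_j\subseteq V$, we may add this certificate to the list. Remain in stage $j$.

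*Counting the calls.* Consider any finite initial part of the run in which a call is made. Let $o$ be a point of the polyhedron held at the time of the last call.

For a call made in stage $j$, (3.6) and (3.8) give $\|y-o\|\le\rho+2T_1s_j$ and $s_j\le2\rho$. We also have $\delta\le2T_1s_j/\alpha$, since Case 2 did not apply. Thus
$$\rho\ge\gamma(\|y-o\|+\delta),\qquad\gamma:=(1+4T_1+4T_1/\alpha)^{-1}.$$
Moreover $2s_{j+1}\le\alpha\rho/4$. By (3.8), every center returned later is therefore at distance at least $\alpha\rho/4$ from $y$.

Hence, for each integer $r\ge0$, the centers with $2^r\delta\le\|y-o\|+\delta<2^{r+1}\delta$ are pairwise at distance at least $\alpha\gamma2^r\delta/4$. By comparison of volumes, their number is bounded in terms of $n$, $c$ and $T$. Since $o\in V$ and $y\in\mathbb B(0,2D)$, only $O(\mathcal L)$ values of $r$ occur.

So Case 4 occurs $O(\mathcal L)$ times. Case 3 occurs finitely often because $s_j\to0$, and thus the procedure terminates. It makes at most one probe of its own, at a point of $V$. The bounds on the number and location of the probes follow from the induction hypothesis. ∎

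**Lemma 3.3.** *There is a deterministic procedure, depending only on $n,c,d,\delta$, that makes at most $C\mathcal L^n$ probes, all in $\mathbb B(0,Cd)$, and has the following property. For every admissible $\varphi$, at least one of the certificates returned by its probes is not $c$-valid. Here $C=C(n,c)$.*

*Proof.* We describe the procedure on the supposition that all its probes are $c$-valid for some admissible $\varphi$. It keeps a compact set $A$ containing $z$, starting from $A=\mathbb B(0,d)$.

While $\ell:=\operatorname{diam}A>c\delta$, choose $y_1,y_2\in A$ at distance $\ell$. Let $\sigma$ consist of these two points, put $s:=\ell/(2\sqrt n)$, and let $\tau$ be the boundary of the cube $y_1+[-s,s]^n$. These cycles are linked and satisfy (3.3) with $T=2\sqrt n$. Lemma 3.2 with $k=1$ gives a $c_1$-valid certificate of size at least $s$, centered at $y_1$ or $y_2$. Remove from $A$ the open ball of radius $c_1s$ about this center. By (P1), $z$ stays in $A$.

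The centers obtained while $\operatorname{diam}A\in(\ell_0/2,\ell_0]$ lie in a set of diameter at most $\ell_0$ and are pairwise at distance at least $c_1\ell_0/(4\sqrt n)$. So a bounded number of calls halves the diameter. After $O(\mathcal L)$ calls, that is, $O(\mathcal L^n)$ probes, we have $\operatorname{diam}A\le c\delta$.

Finally, probe at a point $x\in A$. Since $z\in\mathbb B(x,c\delta)$, this probe is not $c$-valid, contrary to the supposition.

To define the procedure for arbitrary answers, let it stop as soon as a step cannot be carried out or one of the stated bounds would be exceeded. The argument above shows that such a stop also implies that some probe was invalid. ∎

### 3.3. Complexity Analysis of the Method

We return to problem (1.1) under the following assumptions.

**Assumption 1.** *$X$ is a lattice box, possibly $\mathbb R^n$, and $X^*$ meets $\mathbb B(0,d)$ for a known $d>0$.*

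**Assumption 2.** *$f$ is continuous and quasi-convex, and every local minimizer of $f$ on $X$ belongs to $X^*$.*

**Assumption 3.** *A noisy quasi-subgradient oracle of known level $R$ is available, and $R<R'<1$.*

Assumption 2 holds for convex functions and, more generally, for continuous semistrictly quasi-convex functions. It implies that, for $v\in X\setminus X^*$, $g\in\partial^*f(v)$ and $u\in X$,

$$\langle g,u-v\rangle>0\ \Longrightarrow\ f(u)>f(v). \tag{3.9}$$

Indeed, a point $u\in X$ with $f(u)\le f(v)$ is a limit of points at which $f<f(v)$.

> **Quantized certificate method (QCM)**
>
> Put $\kappa:=\sqrt{1-(R/R')^2}$ and $c:=\kappa/6$. Define $\zeta$ by (3.1), and put $\delta:=\sqrt n\Delta/(\zeta R')$. Run the procedure of Lemma 3.3, answering a probe at $x$ by $(q,x,\delta)$, where $q$ is found as follows.
>
> (a) If $\operatorname{dist}(x,X)>\delta/2$, obtain $q$ by moving $x$ a distance $\delta/2$ toward its projection onto $X$.
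>
> (b) Otherwise, visit all cells of $X$ that meet $\mathbb B(x,\delta)$. Let $\tilde G$ be the cellwise multilinear interpolation of the answers $\tilde g(v)$. Choose $q\in X\cap\mathbb B(x,\delta)$ such that
> $$\langle\tilde G(q),u-q\rangle\ge0\quad\text{for all }u\in X\cap\mathbb B(x,\delta). \tag{3.10}$$

A variational inequality with a continuous map on a nonempty compact convex set has a solution [13, Chapter I], so step (b) is well defined.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold. Then the QCM makes at most*
$$C\log^n(2+d/\Delta)$$
*queries, all in $X\cap\Lambda\cap\mathbb B(0,C(d+\Delta))$, and one of the cells that it visits is $R'$-critical. The constant $C$ depends only on $n$, $R$ and $R'$.*

*Proof.* The ratio $\delta/\Delta$ depends only on $n,R,R'$, so each probe costs a bounded number of queries. The bounds on the queries follow from Lemma 3.3.

Fix $z\in X^*\cap\mathbb B(0,d)$ and define

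$$\varphi(x):=\begin{cases}-1/(1+\|x-z\|),&x\in X^*,\\ \arctan(f(x)-f_*),&x\in X\setminus X^*,\\ 2+\operatorname{dist}(x,X),&x\notin X.\end{cases}$$

Its sublevel sets are convex and $z$ is its only minimizer, so $\varphi$ is admissible. Suppose that no visited cell is $R'$-critical. We show that every probe is $c$-valid, which contradicts Lemma 3.3.

In case (a) this is clear with $q'=q$. In case (b), let $Z\subseteq X$ be a cell containing $q$. Let $G$ be the interpolation at $q$ of the true unit quasi-subgradients $g(v)$ at the vertices of $Z$. Then $\|\tilde G(q)-G\|\le R$.

Since $X$ meets the interior of $\mathbb B(x,\delta)$, the normal cone of their intersection is the sum of their normal cones. Thus (3.10) reads
$$\tilde G(q)+\nu=\lambda(x-q),$$
where $\nu\in N_X(q)$, $\lambda\ge0$, and $\lambda=0$ unless $\|x-q\|=\delta$.

As $Z$ is not critical, $a:=\|G+\nu\|>R'$. The vector $\lambda(x-q)$ is within distance $R$ of $G+\nu$. Hence $\lambda>0$, $\|x-q\|=\delta$, and the angle between the two vectors is at most $\arcsin(R/R')$. This gives $\langle G+\nu,x-q\rangle\ge\kappa a\delta$.

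For $u\in X\cap\mathbb B(x,c\delta)$ we obtain
$$\langle G,u-q\rangle\ge\langle G+\nu,u-q\rangle\ge(\kappa-c)a\delta>\sqrt n\Delta.$$
So some vertex $v$ of $Z$ has $\langle g(v),u-v\rangle>0$. No vertex of $Z$ is optimal, and (3.9) yields $f(u)>f(v)$.

Let $q'$ be a vertex of $Z$ with the least value of $f$. We have shown that $\varphi(q')<\varphi(u)$ for $u\in X\cap\mathbb B(x,c\delta)$, and the same inequality is trivial for $u\notin X$. Finally, $\|q'-q\|\le\sqrt n\Delta\le\zeta\delta$. The probe is therefore $c$-valid. ∎

Like the $\liminf$ estimates of [11, 20], Theorem 3.1 concerns the best point visited. When the oracle also reports approximate magnitudes, a good point can be singled out.

**Corollary 3.1.** *Suppose that Assumptions 1–2 hold with $X=\mathbb R^n$, that $\nabla f$ is $\beta$-Lipschitz for a known $\beta$, and that a relative-error gradient oracle of known level $R<1$ is available. Then a point $x$ with $\|\nabla f(x)\|\le\varepsilon$ can be output after $C\log^n(2+\beta d/\varepsilon)$ queries. If $f$ is convex, a point with $f(x)-f_*\le\varepsilon$ can be output after $C\log^n(2+\beta d^2/\varepsilon)$ queries. Here $C=C(n,R)$.*

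*Proof.* Take $R'=(1+R)/2$ and $\Delta=(1-R)^2\varepsilon/(8\beta\sqrt n)$. Run the QCM through Lemma 2.1, stopping if an answer is zero. By Lemma 2.2(ii), some queried point has $\|\nabla f\|\le(1-R)\varepsilon/2$. The queried point with the shortest answer then has $\|\nabla f\|\le(1+R)\varepsilon/2\le\varepsilon$.

For convex $f$ we may assume $\varepsilon\le\beta d^2$, since otherwise the origin suffices. Whenever $\Delta\le d$, all queries are within distance $C'd$ of a minimizer, for some $C'=C'(n,R)\ge1$. There $f(x)-f_*\le C'd\|\nabla f(x)\|$. Apply the first part with tolerance $\varepsilon/(C'd)$. ∎

**Remark 3.1.** Because every $R<1$ is allowed, very coarse messages are covered. Suppose that the oracle sends only the index $i$ and the sign of a coordinate of $g\in\partial^*f(x)\cap\mathbb S$ of largest absolute value. The vector $\operatorname{sign}(g_i)e_i/\sqrt n$ is within $\sqrt{1-1/n}$ of $g$. So Theorem 3.1 applies with $R=\sqrt{1-1/n}$ and $\lceil\log_2(2n)\rceil$ bits per answer.

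## 4. OPTIMALITY OF THE QUERY BOUND

We now show that the exponent $n$ is necessary. This holds even for smooth convex functions, with the stronger oracle, and with queries allowed anywhere in $\mathbb R^n$.

The hard function has $n$ nested valleys. Outside the $j$-th valley, the $j$-th partial derivative is so large that the noise can hide the earlier valleys. The position of each valley varies randomly with the earlier coordinates, so it has to be found afresh at each new location.

### 4.1. A Nested Search Problem

Fix a smooth function $\chi\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$. For an integer $m\ge1$, put

$$M:=4^m,\qquad\ell_j:=M^{-3j},\qquad a_j:=\ell_j/M,\qquad\delta_j:=\ell_j/M^2.$$

For $u\in\mathbb R^j$ write $u':=(u_1,\dots,u_{j-1})$. With independent $\xi_{j,i}$ uniform on $[0,1]$, define

$$\psi_j(u'):=a_j\sum_{i\in\mathbb Z^{j-1}}\xi_{j,i}\prod_{l<j}\chi(u_l/\ell_j-i_l)\in[0,a_j],\qquad 1\le j\le n.$$

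In particular $\psi_1$ is a random constant. We call $\ell_ji$ the *node* of $\xi_{j,i}$.

The first and second partial derivatives of $\psi_j$ are bounded by $C_0/M$ and $C_0/(M\ell_j)$, where $C_0$ depends only on $\chi$. Hence there is an absolute constant $C_1$ such that $m\ge C_1n\log(n+1)$ implies

$$\|\nabla\psi_j\|_1\le1,\qquad\|\nabla^2\psi_j\|\le\frac1{n\ell_j},\qquad4m^n\le M,\qquad\omega:=3\cdot2^n\Big(\frac34\Big)^m<\frac1{2n}. \tag{4.1}$$

We assume this from now on. Define answers recursively by $O_0:=\text{“win”}$ and, for $u\in\mathbb R^j$,

$$O_j(u):=\begin{cases}\operatorname{sign}(u_j-\psi_j(u')),&|u_j-\psi_j(u')|>\delta_j,\\ \big(\psi_j(u'),\nabla\psi_j(u'),O_{j-1}(u')\big),&\text{otherwise.}\end{cases}$$

A point $u\in\mathbb R^j$ is *winning* if $|u_i-\psi_i(u_1,\dots,u_{i-1})|\le\delta_i$ for all $i\le j$. In *game $j$*, a query at $u$ returns the whole restriction of $O_j$ to the cube $u+[-\delta_j,\delta_j]^j$. The player wins if a queried cube contains a winning point.

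**Lemma 4.1.** *For $0\le j\le n$, a deterministic player who makes fewer than $m^j$ queries wins game $j$ with probability at most $j\omega$.*

*Proof.* For $j=0$ no query is made. Let $j\ge1$, and assume that the player makes exactly $N<m^j$ queries. Distances in this proof are taken in the maximum norm.

Call a query $u$ a *hit* if $|u_j-\psi_j(u')|\le3\delta_j$. By (4.1), any other query returns a constant sign and does not win. Call a hit *fresh* if $u'$ is at distance more than $3\ell_j$ from $v'$ for every earlier hit $v$.

We first bound the number of fresh hits. Fix $\psi_1,\dots,\psi_{j-1}$ and a word in $\{+,-,0\}^N$. Consider the run in which the player receives the constant sign at the letters $\pm$ and the true answer at the letters $0$. The strategy is extended arbitrarily to inconsistent histories.

A true answer at $u$ depends only on those $\xi_{j,i}$ whose nodes are within $2\ell_j$ of $u'$. Consider a letter $0$ whose query $u$ is fresh relative to the earlier letters $0$. None of the variables entering $\psi_j(u')$ has been examined, and one of them has coefficient at least $2^{1-j}a_j$. So the conditional probability that $u$ really is a hit is at most
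$$6\delta_j\,2^{j-1}/a_j\le3\cdot2^n/M.$$

The actual run coincides with the run of its own word. A union bound over words shows that it has at least $m^{j-1}$ fresh hits with probability at most
$$3^{m^j}\big(3\cdot2^n/M\big)^{m^{j-1}}=\omega^{m^{j-1}}\le\omega.$$

Next fix $\psi_j$. For every hit $u$ there is a fresh hit $v$, made no later, with $u'$ within $3N\ell_j$ of $v'$. Since
$$3N\ell_j+\delta_j\le4m^n\ell_j\le M\ell_j=\delta_{j-1},$$
the answer at $u$ is determined by $\psi_j$ and the answer of game $j-1$ at $v'$. Moreover, if the query $u$ wins, then so does the query $v'$.

Thus the player induces a player of game $j-1$ who makes one query per fresh hit. Stop this player before its $m^{j-1}$-th query. By induction and independence, it wins with probability at most $(j-1)\omega$. Adding the two bounds completes the proof. ∎

### 4.2. Lower Bound for Smooth Convex Functions

**Theorem 4.1.** *There is an absolute constant $C_2$ with the following property. Let $n\ge1$, $R\in(0,1)$ and $\beta,d,\varepsilon>0$ satisfy*
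$$\log(\beta d/\varepsilon)\ge C_2\big(n^2\log(n+1)+n\log(1/R)\big).$$
*Consider a randomized method that outputs a point after at most*
$$\Big(\frac{\log(\beta d/\varepsilon)}{20n}\Big)^n$$
*queries to a relative-error gradient oracle. Then there are a convex function on $\mathbb R^n$, with $\beta$-Lipschitz gradient and a minimizer in $\mathbb B(0,d)$, and an oracle of level $R$ for it, such that the following event has probability greater than $1/2$: the gradient has norm greater than $\varepsilon$ at the output and at every query.*

*Proof.* Put $m:=\lfloor\log(\beta d/\varepsilon)/(17n)\rfloor$, so that $M^{12n}\le\beta d/\varepsilon$. For large $C_2$, (4.1) holds and $8/M\le R$. Also, the number of queries is less than $m^n$ even when the output is counted as a query.

It suffices to treat $d=\varepsilon=1$ and $\beta=M^{12n}$. The general case follows on replacing $f$ by $\varepsilon d\,f(\cdot/d)$.

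Let $h_j(t):=\max_{|\lambda|\le1}(\lambda t-\delta_j\lambda^2/2)$. Its derivative is $t/\delta_j$ for $|t|\le\delta_j$, and $\operatorname{sign}t$ otherwise. Define

$$F(u):=\frac12\|u\|^2+\sum_{j=1}^n\ell_j\,h_j\big(u_j-\psi_j(u_1,\dots,u_{j-1})\big),\qquad f(x):=F(u)\ \text{ with }u_j=M^{4j}x_j.$$

By (4.1), each function $\|u\|^2/(2n)+\ell_jh_j(u_j-\psi_j)$ is a maximum of convex functions. So $f$ is convex, and it is clearly coercive. The gradient of $F$ has Lipschitz constant at most $1+n(4M^2+1)\le M^4$. Hence that of $f$ is at most $M^{8n+4}\le M^{12n}$.

With $\lambda_j:=h_j'(u_j-\psi_j)\in[-1,1]$, we have

$$\partial_jf(x)=M^j\Big(\frac{u_j}{\ell_j}+\lambda_j-\sum_{i>j}\frac{\ell_i}{\ell_j}\lambda_i\,\partial_j\psi_i\Big), \tag{4.2}$$

and the last sum is at most $1/4$ in absolute value.

Suppose that $u$ is not winning. Let $J$ be the largest index with $|u_J-\psi_J|>\delta_J$. Then $\lambda_J=\pm1$ and $\lambda_Ju_J\ge-a_J$, so

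$$\|\nabla f(x)\|\ge|\partial_Jf(x)|\ge M^J\Big(1-\frac1M-\frac14\Big)\ge\frac{M^J}2>1. \tag{4.3}$$

In particular, the minimizer corresponds to a winning point. There $|u_j|\le\ell_j$ for all $j$, so the minimizer lies in $\mathbb B(0,1)$.

At winning points, let the oracle return the exact gradient. At other points, let it return $\partial_jf(x)$ in the coordinates $j\ge J$, and $M^ju_j/\ell_j$ in the coordinates $j<J$. By (4.2) and (4.3), its error is at most
$$\sum_{j<J}2M^j\le4M^{J-1}\le\frac8M\|\nabla f(x)\|\le R\|\nabla f(x)\|.$$

At a point that is not winning, this answer is determined by $u$ and $O_n(u)$. So, for each value of its random choices, the method can be simulated in game $n$ up to its first winning query. By Lemma 4.1, the probability of a winning query, averaged over the instance and the random choices, is at most $n\omega<1/2$. The same bound therefore holds for some fixed instance, and (4.3) completes the proof. ∎

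Combining the two bounds gives the main conclusion. Here the *query complexity* of a task is the least worst-case number of queries that accomplishes it. The statement holds both for deterministic methods and for randomized methods with success probability at least $1/2$.

**Corollary 4.1.** *Fix $n\ge1$ and $0<R<R'<1$. Let $X=\mathbb R^n$, and consider functions satisfying Assumptions 1–2. As the ratio inside the logarithm tends to infinity, the query complexity is:*

(i) *$\Theta(\log^n(d/\Delta))$ for visiting an $R'$-critical cell, with a noisy quasi-subgradient oracle of level $R$;*

(ii) *$\Theta(\log^n(\beta d/\varepsilon))$ for finding $x$ with $\|\nabla f(x)\|\le\varepsilon$, when $\nabla f$ is $\beta$-Lipschitz and is observed with relative error $R$;*

(iii) *$\Theta(\log^n(\beta d^2/\varepsilon))$ for finding $x$ with $f(x)-f_*\le\varepsilon$, in the setting of* (ii) *with $f$ convex.*

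*Proof.* The upper bounds are Theorem 3.1 and Corollary 3.1. The lower bound in (ii) is Theorem 4.1. The one in (iii) follows from it, because $\|\nabla f(x)\|^2\le2\beta(f(x)-f_*)$.

For (i), apply Theorem 4.1 with $\beta=1$ and $\varepsilon=2\sqrt n\Delta/(1-R')$. Simulate the quasi-subgradient oracle by Lemma 2.1, returning any unit vector at a minimizer. By Lemma 2.2(ii), a method that visits a critical cell queries a point with $\|\nabla f\|\le\varepsilon$. ∎

**Remark 4.1.** The bound in Theorem 4.1 does not depend on $R$. In fixed dimension it persists as long as $R\ge(\varepsilon/\beta d)^{1/(2C_2n)}$ and $\beta d/\varepsilon$ is large. So, for $n\ge2$, a gradient-only method can retain the logarithmic complexity of the ellipsoid method [8, 15] only if its gradients are accurate to order $\log(1/\varepsilon)$ significant bits. The absence of function values matters here, since exact values alone give logarithmic complexity for convex problems in fixed dimension [15, 17].
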